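# Learning and 1-bit Compressed Sensing under Simultaneous Bounded and Adversarial Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider recovering a $t$-sparse unit vector $w^*\in\mathbb R^d$ from the signs of $w^*\cdot x_i$ when two kinds of noise act together. Bounded (Massart) noise flips each sign with an unknown probability at most $(1-\beta)/2$, and an adversary corrupts a further $\nu$ fraction of the signs. No estimator can guarantee error of smaller order than $\nu/\beta$. For every isotropic log-concave distribution, we give an algorithm with error $O(\frac{\nu}{\beta}\log^2\frac e\beta)+\epsilon$. It runs in time $\mathrm{poly}(d,\frac1\beta,\frac1\epsilon)$, uses $\tilde O(t^2/(\beta^2\epsilon))$ measurements, and succeeds uniformly over all signals and corruptions.

More time removes the logarithmic factor. For Gaussian measurements and odd $k\le\sqrt{\log(e/\beta)}$, dimension dependence $d^{O(k)}$ gives error $O(\frac\nu\beta\cdot\frac{\log(e/\beta)}{k^2})+\epsilon$. We prove a statistical query lower bound that matches this tradeoff, up to constant factors in the error and in the exponent.

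## 1. Introduction

Estimating a direction from noisy sign measurements is called halfspace learning in one community and, for sparse directions, 1-bit compressed sensing in another. Awasthi, Balcan, Haghtalab and Zhang (2016) treated both problems under isotropic log-concave distributions. Their main theorem recovers $w^*$ to any accuracy under bounded noise with parameter $\beta$, in time whose dependence on the dimension is $d^{2^{\mathrm{poly}(1/\beta)}}$. A separate theorem gives error $O(\nu)+\epsilon$ under adversarial noise. The first running time has since been made polynomial in $1/\beta$ (Diakonikolas et al., 2020a; Zhang et al., 2020; Zhang and Li, 2021).

These bounded noise theorems require the model to be exactly right: the Bayes classifier must be a halfspace, and the noise bound must hold everywhere. Suppose that the model is off by a $\nu$ fraction of the labels. Treating all of the noise as adversarial gives nothing, since nearly half of the labels may be wrong. The known fully polynomial algorithms are fragile for a different reason. At distance $r$ from the target, the algorithm of Zhang and Li reads a band of mass about $\beta r$, where the labels may have bias only $\beta$. Corrupting a fraction of about $\beta^2r$ of the data erases that signal. Statistically, a fraction of order $\beta r$ is tolerable.

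**Our Results:** We show that polynomial time suffices to reach the statistical limit up to logarithms of $1/\beta$. For Gaussian data we also determine the price of removing those logarithms. Throughout, $\ell=\log(e/\beta)$.

**Theorem 3 (informal).** *Let $p=1$ for isotropic log-concave measurements and $p=2$ for Gaussian measurements. For each odd $k\le\ell^{1/p}$, an algorithm using $m=t^{4k-2}\log^{O(k)}(\frac{ed}{\beta\epsilon\delta})/(\beta^2\epsilon)$ measurements and time $d^{O(k)}\mathrm{poly}(m)$ returns $\hat w$ with*
$$\|\hat w-w^*\|_2\le O\Big(\frac{\ell^{2/p}}{k^2}\cdot\frac\nu\beta\Big)+\epsilon .$$
*With probability $1-\delta$, this holds for all $t$-sparse signals and all corruptions at once. The algorithm does not know $\nu$.*

The case $\nu=0$ contains the bounded noise recovery guarantee of Awasthi et al. (2016), and the case $\beta=1$ contains their adversarial one. An active version needs only polylogarithmically many labels in $1/\epsilon$ (Corollary 4).

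**Theorem 8 (informal).** *For Gaussian measurements, a statistical query algorithm with error below $c\min\{1,\frac{\ell}{k^2}\cdot\frac\nu\beta\}$ needs tolerance $d^{-\Omega(k)}$ or $\exp(\Omega(\sqrt d))$ queries.*

The table gives orders of magnitude and omits the additive $\epsilon$.

| Measurements | Dependence on $d$ | Error achieved | Lower bound |
|---|---|---|---|
| Gaussian | $\mathrm{poly}(d)$ | $\ell\,\nu/\beta$ | $\ell\,\nu/\beta$ (statistical queries) |
| Gaussian | $d^{O(\sqrt\ell)}$ | $\nu/\beta$ | $\nu/\beta$ (all algorithms) |
| log-concave | $\mathrm{poly}(d)$ | $\ell^2\nu/\beta$ | $\ell\,\nu/\beta$ (statistical queries) |
| log-concave | $d^{O(\ell)}$ | $\nu/\beta$ | $\nu/\beta$ (all algorithms) |

For $k=1$ our sample size is quadratic in $t$, while near-linear dependence is known when $\nu=0$ or $\beta=1$. Proposition 9 shows that, for efficient statistical query algorithms, the quadratic dependence is needed for our level of robustness.

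### 1.1. Techniques

**Cuts from wide bands:** We halve the distance to $w^*$ in rounds, following the localization method of Balcan et al. (2007) and Awasthi et al. (2014). Let $a=w^*\cdot x/r$, and let $f$ be a polynomial that has the sign of its argument and stays bounded on a long interval. Along with a guess $\mu$ for $w^*$, we keep two polynomials $F,G$ as separate guesses for $f(a)$ and $f(a)^2$.

At a point where $G$ is large compared with $|F|$, put $\lambda=F/G$. The expression $F-\lambda G$ is zero. Its true counterpart $f(a)(1-\lambda f(a))$ typically has the sign of $a$, so it correlates with the label. This separates the guess from the truth, and a corrupted label has bounded influence on the separation. If there are few such points, then $(F,G)$ is inconsistent with $w^*$ being far from the line through $\mu$, which again gives a separation. A single concave function covers both cases. It uses a band of mass about $rk/\ell^{1/p}$ in place of $\beta r$.

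**Selecting a candidate:** The cut is valid only when $\mu$ is far from the line through $w^*$, so repeated cutting yields a list containing a good vector. Empirical error cannot identify that vector, because under bounded noise a closer halfspace can have larger error. We instead apply the same cut to a mixture of two guesses, and so determine on which side of a hyperplane $w^*$ lies.

**Lower bound:** We hide a small rotation of a known direction by matching $k$ moments. The cheapest way to do so is dual to an extremal problem for polynomials, which Bernstein's inequality controls.

## 2. Related Work

Under bounded noise alone, Zhang and Li (2021) use $\tilde O(d/\beta^2)\,\mathrm{polylog}(1/\epsilon)$ labels, and Zhang et al. (2020) obtain near-linear dependence on the sparsity. Diakonikolas et al. (2021a) handle Tsybakov noise in polynomial time. Under adversarial noise alone, error $O(\nu)+\epsilon$ goes back to Awasthi et al. (2014). Matsumoto and Mazumdar (2023) obtain uniform recovery with error $\tilde O(\nu+\epsilon)$ from $\tilde O(t/\epsilon)$ Gaussian measurements. Recent work on affine halfspaces also treats the two noise models separately (Diakonikolas et al., 2026; Zheng, 2026).

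The closest results we know for combined noise are the following. Plan and Vershynin (2013, Remark 4.4) combine adversarial flips with flips at a *constant* rate for Gaussian measurements, and their error scales roughly as $\sqrt\nu$. Chen et al. (2020) study a misspecified Massart model without distributional assumptions. They bound classification error in terms of the worst permitted noise, which does not imply closeness to $w^*$.

Several of our ingredients have precedents.

- Awasthi et al. (2016) and Daniely (2015) combine polynomials with localization.
- Chen et al. (2020) and Diakonikolas et al. (2020b, 2021a) feed nonnegative reweightings of the data to an online learner.
- Diakonikolas et al. (2022) use sign-matching polynomials of Gaussian mean zero. Ours instead vanish at the current guess, which acts like a pseudo-expectation in a moment relaxation.
- The lower bound uses the hidden direction method of Diakonikolas et al. (2017), duality as in Diakonikolas et al. (2021b), and the counting argument of Szörényi (2009).

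## 3. Preliminaries

Let $d\ge2$. We write $\|\cdot\|$ for the Euclidean norm. For a polynomial $Q$, $\|Q\|_1$ is the sum of the absolute values of its coefficients. Running times count operations in exact real arithmetic.

**Definition 1** *Let $K\ge1$ and $p\in[1,2]$. A distribution $\mathcal P$ on $\mathbb R^d$ is $(K,p)$-regular if its projection on each two-dimensional subspace has a density $\varphi$ with $\varphi(z)\ge1/K$ for $\|z\|\le1/K$, and $\varphi(z)\le Ke^{-\|z\|^p/K}$ for all $z$.*

Isotropic log-concave distributions are $(K,1)$-regular for an absolute constant $K$ (Lovász and Vempala, 2007; Klivans et al., 2009). The standard Gaussian is $(K,2)$-regular. The letters $c,C$ denote positive constants that depend only on $K$ and may change from line to line.

**Lemma 2** *Let $x\sim\mathcal P$. For a unit vector $e$, a vector $v$ with $\|v\|\le2$, and $\kappa\in(0,\infty]$,*
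$$\mathbb E\big[\mathbf 1\{|e\cdot x|\le\kappa\}\,e^{|v\cdot x|^p/(8K)}\big]\le C\min\{1,\kappa\}.$$

**Proof** Project on a plane containing $e$ and $v$. The exponential times the density is at most $Ke^{-\|z\|^p/(2K)}$. Integrate this over the strip. ■

**The uniform model.** Draw $x_1,\dots,x_m$ i.i.d. from $\mathcal P$. Independently, draw hidden i.i.d. signs $\sigma_i$ with mean $\beta$. An adversary sees all of these and chooses a $t$-sparse unit vector $w^*$ and labels $y\in\{\pm1\}^m$. It controls the labels with $\sigma_i=-1$ for free, which is the bounded noise. For the others it is charged
$$\nu(w^*,y)=\tfrac1m\big|\{i:\sigma_i=1,\ y_i\ne\mathrm{sign}(w^*\cdot x_i)\}\big|.$$
The learner sees only the pairs $(x_i,y_i)$.

**The distributional model.** Let $\mathcal D$ be any distribution of labeled examples with marginal $\mathcal P$, and let $\eta(x)=\Pr[y\ne\mathrm{sign}(w^*\cdot x)\mid x]$. Define
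$$\nu(w^*,\mathcal D)=\mathbb E\big(\eta(x)-\tfrac{1-\beta}2\big)_+=\tfrac12\,\mathbb E\big(\beta-\mathrm{sign}(w^*\cdot x)\,\mathbb E[y\mid x]\big)_+ .$$
Suppose that $|\mathbb E[y\mid x]|\ge\beta$ everywhere but the Bayes classifier is arbitrary. Then $\nu(w^*,\mathcal D)$ is at most the excess error of $w^*$ over the Bayes classifier. Our results therefore remove the assumption that the Bayes classifier is a halfspace.

## 4. Learning in Presence of Bounded and Adversarial Noise

**Theorem 3** *There is $C_0=C_0(K)$ such that the following holds. Let $\mathcal P$ be $(K,p)$-regular, let $\beta,\epsilon,\delta\in(0,1]$ and $1\le t\le d$, and let $k\le\ell^{1/p}$ be a positive odd integer. Suppose that*
$$m\ge\frac{t^{4k-2}}{\beta^2\epsilon}\Big(C_0\log\frac{edm}{\beta\epsilon\delta}\Big)^{C_0k}.\tag{1}$$
*With probability at least $1-\delta$, for every $t$-sparse unit vector $w^*$ and every $y\in\{\pm1\}^m$, Algorithm 1 returns a unit vector $\hat w$ with*
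$$\|\hat w-w^*\|\le C_0\,\frac{\ell^{2/p}}{k^2}\cdot\frac{\nu(w^*,y)}\beta+\epsilon .$$
*The algorithm is deterministic and runs in time $d^{O(k)}\mathrm{poly}(m)$.*

Taking $k=1$ gives fully polynomial time. Taking the largest permitted $k$ gives error $O(\nu/\beta)+\epsilon$. The non-sparse case is $t=d$.

**Corollary 4** *In the distributional model, the same bound holds with probability $1-\delta$, with $\nu(w^*,\mathcal D)$ in place of $\nu(w^*,y)$ and a larger $C_0$. The learner uses $O(m)$ unlabeled examples and requests $O(\epsilon m\log\frac2\epsilon)$ labels.*

### 4.1. The cut

Let $\tau>0$ be a small constant depending only on $K$, fixed in Appendix B. Set
$$L=\frac{\ell^{1/p}}\tau,\qquad R=\frac Lk,\qquad b=\frac\tau R,\qquad\gamma=\tau^2\beta b,$$
$$D=4k-2,\qquad\Lambda=81^k(3\sqrt t)^D,\qquad X=\frac1\tau\log\frac{edm}{\beta\epsilon\delta}.$$
Then $1/\tau\le R\le L\le X$. With $T_k$ the Chebyshev polynomial, define
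$$f(a)=R^2\,T_k(a/L)^2/a .$$
This is a Fejér-type polynomial of degree $2k-1$. For $k=1$ it is simply $f(a)=a$.

**Lemma 5** *We have $\|f\|_1\le9^k$. For all $a$, $af(a)\ge0$ and $|f(a)|\le Re^{2|a|/R}$. For $|a|\le L$, $|f(a)|\le R$ and $|f(a)-a|\le|a|^3/R^2$.*

Let $\mathcal W$ be the set of $t$-sparse vectors of norm at most $1$ whose entries are multiples of $\epsilon/(40t)$. Each round has a center $w\in\mathcal W$ and a radius $r\le1$. Put
$$\tilde x=(w\cdot x/r,\;x)\in\mathbb R^{d+1},\qquad B=\{x:|w\cdot x|\le r/(2\tau)\}.$$

A *state* is a triple $\xi=(u,F,G)$. Here $u\in\mathbb R^d$ satisfies $\|u\|\le1$ and $\|u\|_1\le\sqrt{2t}$, and $F,G$ are polynomials in $\tilde x$ of degree at most $D$ with $\|F\|_1,\|G\|_1\le\Lambda$. Viewed as coefficient vectors, the states form a convex set $\Xi$ of diameter at most $4\Lambda$. A state determines
$$\mu=\mu(\xi)=w+ru,\qquad A(x)=\mu\cdot x/r .$$
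If $\|w^*-w\|\le r$, put $u^*=(w^*-w)/r$ and $a=w^*\cdot x/r=(1,u^*)\cdot\tilde x$. Since $u^*$ is $2t$-sparse, Lemma 5 shows that the *true state* $\xi^*=(u^*,f(a),f(a)^2)$ lies in $\Xi$.

A state $\xi$ also defines three functions of $x$:
$$\zeta=\mathbf 1_B\cdot(1-|A|/b)_+,\qquad\omega=\min\{1,(G-2R|F|)_+\},\qquad\lambda=\begin{cases}F/G&\text{if }\omega>0,\\0&\text{otherwise.}\end{cases}$$
Note that $|\lambda|\le1/(2R)$. Let $M(A,F,G)=\min\{1,\,G-2R|F-A|\}$. For a second triple $\xi'$ with functions $A',F',G'$, define
$$\Gamma_\xi(\xi')=\frac1{mr}\sum_{i=1}^m\zeta\,\Big[\omega\,y_i\,(F'-\lambda G')+\tau\beta\,M(A',F',G')\Big],$$
where the $i$th term is evaluated at $x_i$. This is a concave, piecewise linear function of $\xi'$. The *cut* $g(\xi)$ is a supergradient of $\Gamma_\xi$ at $\xi'=\xi$, computed term by term. Let $H=6RX^D(d+2)^{D/2}/r$.

**Lemma 6** *There is $C_1=C_1(K)$ such that the following holds. Fix $r\in[\epsilon/10,1]$ with $mr\ge\beta^{-2}t^DX^{C_1k}$. With probability at least $1-\epsilon\delta/10$, we have*
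$$\|g(\xi)\|\le H\qquad\text{and}\qquad g(\xi)\cdot(\xi^*-\xi)\ge\gamma$$
*for all $w\in\mathcal W$, $\xi\in\Xi$, $t$-sparse unit vectors $w^*$ and labels $y$ that satisfy $\nu(w^*,y)\le\gamma r/(3R)$ and*
$$\|w^*-w\|\le r,\qquad\mathrm{dist}\big(w^*,\mathrm{span}\,\mu(\xi)\big)\ge r/64.\tag{2}$$

### 4.2. The algorithm

Let $\mathrm{Step}(\xi,g)$ be the Euclidean projection of $\xi+\gamma g/H^2$ on $\Xi$. It is computed on each of the three components by soft thresholding, followed for $u$ by rescaling. Let $N=\lfloor(4\Lambda H/\gamma)^2\rfloor+1$.

**Algorithm 1** RECOVERY UNDER BOUNDED AND ADVERSARIAL NOISE

1. Set $w_0=0$ and $s=\lceil\log_2(10/\epsilon)\rceil$.
2. For $j=0,\dots,s-1$, with center $w=w_j$ and radius $r=2^{-j}$:
   - (a) Start with $\xi=0$ and an empty list. Repeat $N$ times: add $\pm\mu(\xi)/\|\mu(\xi)\|$ to the list if $\mu(\xi)\ne0$, and then set $\xi\leftarrow\mathrm{Step}(\xi,g(\xi))$.
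   - (b) While the list contains $z,z'$ with $\|z-z'\|>3r/32$, run Algorithm 2 on $v=(z-z')/\|z-z'\|$. Delete $z'$ if it returns $+$, and delete $z$ otherwise.
   - (c) Take any remaining vector, keep its $t$ entries of largest magnitude, and round them toward zero to multiples of $\epsilon/(40t)$. If the result is within $2r$ of $w_j$, call it $w_{j+1}$. Otherwise, or if the list is empty, set $w_{j+1}=w_j$.
3. Return $w_s/\|w_s\|$, or any unit vector if $w_s=0$.

**Algorithm 2** SIDE TEST FOR A UNIT VECTOR $v$

1. Set $\xi^+=\xi^-=0$. Repeat until one of these states has been updated $N$ times:
   - (a) If $\mu(\xi^+)\cdot v\le0$, set $\xi^+\leftarrow\mathrm{Step}(\xi^+,(v,0,0))$.
   - (b) Otherwise, if $\mu(\xi^-)\cdot v\ge0$, set $\xi^-\leftarrow\mathrm{Step}(\xi^-,(-v,0,0))$.
   - (c) Otherwise, let $\bar\xi$ be the convex combination of $\xi^+$ and $\xi^-$ with $\mu(\bar\xi)\cdot v=0$. Apply $\mathrm{Step}(\cdot,g(\bar\xi))$ to whichever of $\xi^+,\xi^-$ has the smaller inner product with $g(\bar\xi)$, breaking ties arbitrarily.
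2. Return $+$ if $\xi^-$ was updated $N$ times, and $-$ otherwise.

**Proof Outline** Lemma 6 is the main step. After division by $r$, the uncorrupted data separate $\xi^*$ from $\xi$ by an amount of order $\beta/R$. The corrupted labels change this by at most $3R\nu/r$. Progress therefore continues until $r$ is of order $R^2\nu/\beta$. A state cannot receive $N$ valid cuts in a row, and this fact justifies both the list and the side test.

**Lemma 7** *On the event of Lemma 6 for $r=2^{-j}$, if $\|w_j-w^*\|\le r$ and $\nu(w^*,y)\le\gamma r/(3R)$, then $\|w_{j+1}-w^*\|\le r/2$.*

Once the noise is too large for the current radius, the remaining rounds move the center by at most a geometric series. This is why $\nu$ need not be known. The full proofs are in Appendices A–C.

## 5. Lower Bounds under Bounded and Adversarial Noise

A statistical query (SQ) algorithm with tolerance $\kappa$ submits functions $\Phi(x,y)\in[-1,1]$ and receives $\mathbb E_{\mathcal D}\Phi$ up to an adversarial error of at most $\kappa$. The quantity $\kappa^{-2}$ plays the role of the sample size. The model is a natural benchmark here, since Algorithm 1 reads its data only through the averages $g(\xi)$.

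Fix $\beta,\nu\in(0,1]$. Say that an algorithm *has error $\Delta$* if it outputs a vector within $\Delta$ of $w^*$, with probability at least $2/3$, whenever the marginal is $\mathcal N(0,I_d)$ and $\nu(w^*,\mathcal D)\le\nu$. Constants in this section are absolute.

**Theorem 8** *No algorithm has error $c\min\{1,\nu/\beta\}$. Moreover, let $d\ge C$ and let $k$ be an integer with $1\le k\le d^{1/4}$. Every SQ algorithm with tolerance $2d^{-(k+1)/8}$ and error $c\min\{1,\frac\ell{k^2}\cdot\frac\nu\beta\}$ makes at least $\exp(c\sqrt d)$ queries.*

So error $O(\nu/\beta)$ requires the exponent $\Omega(\sqrt\ell)$, even if arbitrary dependence on $\beta$ and $\nu$ is allowed outside the exponent. Theorem 3 attains this exponent.

**Proposition 9** *Let $\beta\le1/2$, let $j\ge1$ be an integer, and let $t\ge2j+1$ and $d\ge2t^2$. Every SQ algorithm with tolerance $2j/(t-1)$ and error $c\min\{1,\nu/\beta^{3/2}\}$ on $t$-sparse targets makes at least $(d/2t)^j/(3t^2)$ queries.*

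With polynomially many queries, improving on $\nu/\beta^{3/2}$ therefore requires tolerance $O(1/t)$, which corresponds to $\Omega(t^2)$ samples. Both statements are proved in Appendix D.

## 6. Conclusion

Recovery under bounded noise tolerates nearly as much additional corruption in polynomial time as it does with unlimited computation. For Gaussian measurements, our upper bound and SQ lower bound agree along the whole tradeoff. For general log-concave measurements, we leave open whether the polynomial-time loss is $\ell$, $\ell^2$, or something in between. We have not optimized the polynomial running time, and we do not treat corruption of the vectors $x_i$.

## Appendix A. Properties of the Polynomial

We use three classical facts about a polynomial $Q$ of degree at most $n$ with $|Q|\le1$ on $[-L,L]$.

- (Markov) $|Q'|\le n^2/L$ on $[-L,L]$.
- (Bernstein) $|Q'(z)|\le n/\sqrt{L^2-z^2}$ on $(-L,L)$.
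- (Chebyshev) $|Q(z)|\le(2|z|/L)^n\le e^{n|z|/L}$ for $|z|\ge L$.

**Proof of Lemma 5** Since $k$ is odd, $a^2$ divides $T_k(a/L)^2$. The Chebyshev recurrence gives $\|T_k\|_1\le3^k$, and $R^2L^{-j}\le1$ for $j\ge2$. Hence $\|f\|_1\le9^k$. The inequality $af(a)\ge0$ is immediate.

For $|a|\le L$, write $a=L\sin\vartheta$. Then $T_k(a/L)=\pm\sin k\vartheta$, so $f(a)=a\kappa^2$ with
$$\kappa=\frac{\sin k\vartheta}{k\sin\vartheta}=\frac1k\sum_{|j|\le(k-1)/2}\cos2j\vartheta\in[-1,1].$$
Thus $|f(a)|=R|\kappa\sin k\vartheta|\le R$. Also $\cos2j\vartheta\ge1-2j^2\sin^2\vartheta\ge1-a^2/(2R^2)$, which gives $0\le1-\kappa^2\le a^2/R^2$. The bound outside $[-L,L]$ follows from Chebyshev's growth bound. ■

## Appendix B. Proof of Lemma 6

Fix $w,w^*,\xi$ satisfying (2). Let $\bar a$ be $a$ clipped to $[-L,L]$, and put
$$\bar f=f(\bar a),\qquad\bar M=M(\bar a,\bar f,\bar f^2),\qquad\Pi=|\bar f|(1-\lambda\bar f),$$
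$$J=3R\big(|a-\bar a|+|f(a)-\bar f|+|f(a)^2-\bar f^2|\big).$$
Since $|\lambda\bar f|\le1/2$, we have $|\bar f|/2\le\Pi\le3R/2$. Define
$$\Psi(x,\sigma)=\zeta\big[\sigma\omega\Pi+\tau\beta(\bar M-\omega-2\tau)\big]-\mathbf 1_BJ .$$
For a given triple $(w,w^*,\xi)$, this function does not involve the labels.

**Lemma 10** *For all labels $y$,*
$$\Gamma_\xi(\xi^*)-\Gamma_\xi(\xi)\ge\frac1{mr}\sum_i\Psi(x_i,\sigma_i)-\frac{3R\,\nu(w^*,y)}r .$$

**Proof** Consider the bracket in the definition of $\Gamma_\xi$. At $\xi'=\xi$, we have $\omega(F-\lambda G)=0$. Where $\zeta>0$ we have $|A|\le b$, so $M(A,F,G)\le\omega+2Rb=\omega+2\tau$.

At $\xi'=\xi^*$, replacing $a$ by $\bar a$ changes the bracket by at most $J$. After the replacement, its first term is $y_i\,\mathrm{sign}(w^*\cdot x_i)\,\omega\Pi$, because $\bar f$ is zero or has the sign of $a$. We have $y_i\,\mathrm{sign}(w^*\cdot x_i)\ge\sigma_i$ except at the $m\nu(w^*,y)$ charged indices. Each of those costs at most $2\omega\Pi\le3R$. Finally, $\zeta\le\mathbf 1_B$. ■

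**Lemma 11** *If $\tau$ is small enough in terms of $K$, then*
$$\Pr[B]\le Cr/\tau,\qquad\mathbb E[\mathbf 1_B(J+J^2)]\le\gamma r,\qquad\mathbb E\Psi\ge3\gamma r.$$

**Proof** The constants $c,C$ in this proof do not depend on $\tau$.

*The tail.* If $r\le1/2$, then $\|w\|\ge1/2$, so $B$ is a strip of half-width at most $r/\tau$. If $r>1/2$, then $r/\tau\ge1$. In both cases Lemma 2 gives, for $Z=|u^*\cdot x|$,
$$\mathbb E\big[\mathbf 1_Be^{Z^p/(8K)}\big]\le Cr/\tau .$$
This proves the first claim.

We have $J=0$ unless $|a|>L$. On $B\cap\{|a|>L\}$, we have $Z\ge|a|-1/(2\tau)\ge|a|/2\ge L/2\ge1$. Lemma 5 and $1/\tau\le R\le|a|$ give
$$J\le15|a|^3e^{4\tau|a|}\le120Z^3e^{8\tau Z}.$$
For small $\tau$, using $(L/2)^p\ge\ell/(4\tau)$, it follows that
$$J+J^2\le Ce^{Z^p/(16K)}\le Ce^{Z^p/(8K)}e^{-\ell/(64K\tau)}.$$
Hence $\mathbb E[\mathbf 1_B(J+J^2)]\le C(r/\tau)e^{-\ell/(64K\tau)}$. Since $\ell\ge1$ and $\gamma\ge\tau^4\beta/\ell\ge\tau^4e^{-2\ell}$, this is at most $\gamma r$ for small $\tau$.

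*The geometry of the narrow band.* Let $e=\mu/\|\mu\|$. If $\mu=0$, let $e$ be a unit vector orthogonal to $w^*$. Write $w^*=\alpha e+he'$, where $e'\perp e$ is a unit vector and $h\ge0$. By (2) and $\|w^*-\mu\|\le2r$, we have $r/64\le h\le2r$. With $z_1=e\cdot x$ and $z_2=e'\cdot x$,
$$a=(\alpha z_1+hz_2)/r .$$
Let $S=\{|A|\le b\}=\{|z_1|\le br/\|\mu\|\}$ and $\rho=\min\{1,br/\|\mu\|\}$, reading $br/0$ as $\infty$. We have $\|\mu\|\le2$ always, and $\|\mu\|\ge1/2$ when $r\le1/4$. Therefore $br/2\le\rho\le4r$. We claim that
$$\mathbb E[\mathbf 1_S(1+|a|^3)]\le C\rho,\qquad\Pr[S,\ |a|\le4\tau]\le C\tau\rho,\qquad\mathbb E[\zeta\,\mathbf 1\{c\le a\le1\}]\ge c\rho.\tag{3}$$

The first bound follows from Lemma 2, because $|a|\le1+|(u^*-u)\cdot x|$ on $S$.

For the second, fix $z_1$. The condition $|a|\le4\tau$ confines $z_2$ to an interval of length at most $512\tau$, on which the density is at most $Ke^{-|z_1|^p/K}$. Now integrate over $z_1$.

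For the third, consider the rectangle
$$|z_1|\le\frac{\rho}{4096K},\qquad\frac1{8K}\le z_2\le\frac1{4K}.$$
It lies in the disk of radius $1/K$, so it has probability at least $c\rho$. On it, $1/(1024K)\le a\le1$ and $|A|\le b/2$. Hence $\zeta\ge1/2$ on its intersection with $B$. On $S\setminus B$ we have $|u\cdot x|\ge1/(2\tau)-1$, so $\Pr[S\setminus B]\le C\tau\rho$ by Lemma 2. This proves (3) for small $\tau$.

*The expectation.* Averaging over $\sigma$ turns the bracket in $\Psi$ into $\beta\omega(\Pi-\tau)+\tau\beta(\bar M-2\tau)$. From $\Pi\ge|\bar f|/2$ and Lemma 5,
$$\omega(\Pi-\tau)\ge-\tau\mathbf 1\{|\bar f|<2\tau\},\qquad\bar M\ge\min\{1,\bar f^2\}-2\tau|a|^3 .$$
Lemma 5 also gives $|\bar f|\ge|a|/2$ for $|a|\le R/2$. So $|\bar f|<2\tau$ implies $|a|\le4\tau$ or $|a|\ge1/(2\tau)$. By (3), this event has probability at most $C\tau\rho$ within $S$. Also by (3), $\mathbb E[\zeta\min\{1,\bar f^2\}]\ge c\rho$. Since $\zeta\le\mathbf 1_S$, for small $\tau$ we obtain
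$$\mathbb E\Psi\ge\tau\beta\rho(c-C\tau)-\gamma r\ge8\tau^2\beta\rho-\gamma r\ge3\gamma r.\qquad■$$

From now on $\tau\le1/64$ is fixed, and constants may depend on it. Let $\mathcal X=\{x:\|x\|_\infty\le X\}$. We take $\tau$ small enough that Lemma 2 also gives
$$\Pr[x\notin\mathcal X]\le Cd\,e^{-X/(8K)}\le\frac{\epsilon\delta}{20m}.$$

We need two standard inequalities. Below, $\varepsilon_i$ and $\varepsilon_{ij}$ are independent uniform signs.

- *Vector contraction* (Maurer, 2016). If each $\psi_i:\mathbb R^n\to\mathbb R$ is $\kappa$-Lipschitz, then over any class of $\mathbb R^n$-valued maps $Q$,
$$\mathbb E\sup_Q\sum_i\varepsilon_i\psi_i(Q(x_i))\le\sqrt2\,\kappa\,\mathbb E\sup_Q\sum_{i,j}\varepsilon_{ij}Q_j(x_i).$$
- *Talagrand's inequality* (Bousquet, 2002). Take a countable class of functions $\psi$ with $|\psi|\le U$ and $\mathbb E\psi^2\le V$, and i.i.d. points $Y_1,\dots,Y_m$. Let $\Delta=\sup_\psi\sum_i(\mathbb E\psi-\psi(Y_i))$. With probability at least $1-e^{-q}$, we have $\Delta\le2\mathbb E\Delta+C(\sqrt{mVq}+Uq)$.

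**Lemma 12** *Under the sample size condition of Lemma 6, the following holds with probability at least $1-\epsilon\delta/10$. Every $x_i$ lies in $\mathcal X$, and $\sum_i\Psi(x_i,\sigma_i)\ge2\gamma mr$ for all $w,w^*,\xi$ satisfying (2).*

**Proof** Fix $w$. On $B$, the function $\Psi$ is a fixed function of $\sigma$ and of the six arguments
$$A,\quad F,\quad G,\quad a,\quad f(a),\quad f(a)^2 .$$
Each argument is a polynomial in $\tilde x$ of degree at most $D$ and $\|\cdot\|_1$ norm at most $\Lambda$.

We check that this function is $X^{O(1)}$-Lipschitz in the six arguments. The factors $\zeta$, $\omega$ and $\bar f$ have Lipschitz constants at most $1/b$, $3R$ and $4k$, the last by Markov's inequality. The product $\omega\lambda$ is continuous and vanishes outside the cone $G>2R|F|$. Inside the cone, its gradient has norm at most $3R|\lambda|+2\omega/G\le4$ almost everywhere. Since $\omega\Pi=\omega|\bar f|-(\omega\lambda)\bar f|\bar f|$, the first part of $\Psi$ is a sum of products of $X^{O(1)}$-Lipschitz factors, each bounded by $X^{O(1)}$. The remaining part $J$ is $X^{O(1)}$-Lipschitz in the last three arguments.

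Consider the class of functions $\Psi\mathbf 1_{\mathcal X}$ as $(w^*,\xi)$ ranges over (2). By continuity in the parameters, we may pass to a countable dense subclass. On $B\cap\mathcal X$, every monomial of degree at most $D$ in $\tilde x$ is bounded by $X^D$. So we may take $U=X^{O(k)}\Lambda$. By Lemma 11, $\mathbb E\Psi^2\le V=X^{O(1)}r$.

There are at most $(d+2)^D$ monomials. If $n$ sample points fall in $B\cap\mathcal X$, the maximal inequality for Rademacher sums gives
$$\mathbb E_\varepsilon\sup_{\|Q\|_1\le\Lambda}\ \sum_{i:\,x_i\in B\cap\mathcal X}\varepsilon_iQ(\tilde x_i)\le\Lambda X^D\sqrt{2n\log(2(d+2)^D)} .$$
Since $\mathbb En\le Cmr$, symmetrization and vector contraction give $\mathbb E\Delta\le X^{O(k)}\Lambda\sqrt{mr}$.

We have $\log|\mathcal W|\le CtX$. Apply Talagrand's inequality with $q=CtX$ and take a union bound over $w$. Using $t\le\Lambda$, with probability at least $1-\epsilon\delta/20$, every $w$ satisfies
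$$\Delta\le X^{O(k)}\big(\Lambda\sqrt{mr}+\Lambda^2\big).$$
By Cauchy–Schwarz, truncation to $\mathcal X$ changes $m\,\mathbb E\Psi$ by at most $m\sqrt{V\Pr[x\notin\mathcal X]}\le\sqrt{mV}$. Now $\gamma\ge\beta X^{-4}$ and $\Lambda^2=2^{O(k)}t^D$. So for large $C_1$ the two errors sum to at most $\gamma mr$. All $x_i$ lie in $\mathcal X$ except with probability $\epsilon\delta/20$. Lemma 11 completes the proof. ■

**Proof of Lemma 6** Work on the event of Lemma 12. Concavity and Lemma 10 give
$$g(\xi)\cdot(\xi^*-\xi)\ge\Gamma_\xi(\xi^*)-\Gamma_\xi(\xi)\ge2\gamma-\gamma=\gamma.$$
The vector $g(\xi)$ has at most $3(d+2)^D$ coordinates, each bounded by $3RX^D/r$. Hence $\|g(\xi)\|\le H$. ■

## Appendix C. Analysis of the Algorithm

**Proof of Lemma 7** Call an update $\mathrm{Step}(\xi,g)$ *valid* if $\|g\|\le H$ and $g\cdot(\xi^*-\xi)\ge\gamma$. Projection on $\Xi$ does not increase the distance to $\xi^*$. So a valid update decreases $\|\xi-\xi^*\|^2$ by at least $2\gamma^2/H^2-\gamma^2/H^2=\gamma^2/H^2$. As $\Xi$ has diameter at most $4\Lambda$, no state receives $N$ consecutive valid updates.

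*The list.* By Lemma 6, some state in Step 2(a) has $\mathrm{dist}(w^*,\mathrm{span}\,\mu)<r/64$. For that state $\mu\ne0$, and one of $\pm\mu/\|\mu\|$ is within $\sqrt2\,r/64\le r/32$ of $w^*$. Call this vector $z^*$.

*The side test.* Suppose $w^*\cdot v\ge r/64$. We show that every update of $\xi^+$ is valid. In case (a),
$$(v,0,0)\cdot(\xi^*-\xi^+)=v\cdot(w^*-\mu(\xi^+))/r\ge1/64\ge\gamma .$$
In case (c), $\mu(\bar\xi)\perp v$, so $\bar\xi$ satisfies (2). If $\xi^+$ is the state updated, then $g(\bar\xi)\cdot\xi^+\le g(\bar\xi)\cdot\bar\xi$. Therefore
$$g(\bar\xi)\cdot(\xi^*-\xi^+)\ge g(\bar\xi)\cdot(\xi^*-\bar\xi)\ge\gamma .$$
So $\xi^+$ is updated fewer than $N$ times, and the test returns $+$. Symmetrically, it returns $-$ when $w^*\cdot v\le-r/64$.

*Elimination.* Suppose $z^*$ is compared with $z'$, and let $v=(z^*-z')/\|z^*-z'\|$. Since both are unit vectors,
$$w^*\cdot v\ge\tfrac12\|z^*-z'\|-r/32\ge r/64 .$$
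So $z^*$ is never deleted, whichever order the pair is taken in. Every remaining vector is therefore within $r/32+3r/32=r/8$ of $w^*$.

Keeping the $t$ largest entries at most doubles this distance, because $w^*$ is $t$-sparse. Rounding adds at most $\epsilon/40\le r/4$. The result is within $r/2$ of $w^*$, and hence within $2r$ of $w_j$. ■

**Proof of Theorem 3** Every radius used exceeds $\epsilon/10$, and there are $s\le5/\epsilon$ rounds. For large $C_0$, condition (1) lets us apply Lemma 6 to all radii, with total failure probability at most $\delta/2$. All centers lie in $\mathcal W$, so their dependence on the data is covered.

Fix $w^*$ and $y$, and write $\nu=\nu(w^*,y)$. Let $j$ be the first index with $j=s$ or $2^{-j}<3R\nu/\gamma$. Since $\|w_0-w^*\|=1$, Lemma 7 gives $\|w_j-w^*\|\le2^{-j}$. The later rounds move the center by at most $4\cdot2^{-j}$ in total. Normalizing at most doubles the distance to a unit vector. Hence
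$$\|\hat w-w^*\|\le10\cdot2^{-j}\le\epsilon+\frac{30R\nu}\gamma=\epsilon+\frac{30}{\tau^5}\cdot\frac{\ell^{2/p}}{k^2}\cdot\frac\nu\beta .$$

Each round performs $O(N^2)$ updates, each costing $md^{O(k)}$ operations. By (1), $N\le d^{O(k)}\mathrm{poly}(m)$. ■

**Proof of Corollary 4** In the round with radius $r$, use a fresh sample of size $m_r=\lceil\epsilon m/(10r)\rceil\le m$. Lemma 6 still applies, because $m_rr\ge\epsilon m/10$. The sizes sum to $O(m)$.

Only labels of points in $B$ are needed. If $B$ contains more than $C\epsilon m$ sample points, skip the round and keep the center. While $\|w-w^*\|\le r$, we have $\Pr[B]\le Cr$, so by a Chernoff bound the round is skipped with probability at most $\epsilon\delta/20$.

To couple the two models, draw independent $U_i$ uniform on $[0,1]$. Flip the $i$th label when $U_i\le\eta(x_i)$, and set $\sigma_i=-1$ exactly when $U_i\le(1-\beta)/2$. The number of charged indices is binomial with mean $m_r\nu$, where $\nu=\nu(w^*,\mathcal D)$. Except with probability $\epsilon\delta/20$, their fraction is at most
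$$2\nu+\frac{C\log(20/(\epsilon\delta))}{m_r}\le2\nu+\frac{\gamma r}{6R}.$$
So Lemma 7 applies as long as $r\ge12R\nu/\gamma$, and the proof of Theorem 3 goes through. The total failure probability is at most $s\epsilon\delta/5\le\delta$. ■

## Appendix D. Proofs of the Lower Bounds

Write $x=(z_0,x')\in\mathbb R\times\mathbb R^{d-1}$ and fix $\theta\in(0,1]$. For a unit vector $v\in\mathbb R^{d-1}$, put
$$w_v=\frac{(1,\theta v)}{\sqrt{1+\theta^2}},\qquad z=v\cdot x',\qquad q=\frac{z_0}\theta,\qquad\chi=\mathrm{sign}(z+q)=\mathrm{sign}(w_v\cdot x).$$
The variable $q$ is independent of $z$ and has density at most $\theta$.

A measurable $\phi:\mathbb R^2\to[-1,1]$ defines a distribution $\mathcal D_v$ with Gaussian marginal and $\mathbb E[y\mid x]=\phi(q,z)$. Its *cost* is
$$\mathbb E(\beta-\chi\phi)_+=2\nu(w_v,\mathcal D_v).$$
Let $\mathrm{He}_j$ be the orthonormal Hermite polynomials. Call $\phi$ *$k$-flat* if $\mathbb E_z[\phi(q,z)\mathrm{He}_j(z)]=0$ for $1\le j\le k$ and almost every $q$.

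The function $\phi_\circ=\beta\,\mathrm{sign}(q)$ is $k$-flat for every $k$. Its cost given $q$ is $2\beta\Pr[z>|q|]$, so its total cost is at most $C\beta\theta$.

**Lemma 13** *For every $k\ge1$, there is a $k$-flat function of cost at most $C\beta\theta k^2/\ell$.*

**Proof** In this proof, $L=\sqrt\ell$ and $R=L/k$. If $R$ is below a large absolute constant, use $\phi_\circ$. So assume that $R$, and hence $L$, is large.

*Duality.* Let $P$ range over the functions $\sum_{j=1}^kc_j(q)\mathrm{He}_j(z)$ with square-integrable $c_j$. The set $\{|\phi|\le1\}$ is convex and weakly compact in $L^2$. The expression $\mathbb E[(\beta-\chi\phi)_++\phi P]$ is convex and weakly lower semicontinuous in $\phi$, and it is affine and continuous in $P$. Under these conditions the minimum over $\phi$ and the supremum over $P$ may be exchanged (Sion, 1958). So the least cost of a $k$-flat function is attained and equals $\sup_P\mathbb E_q\mathrm{val}(q)$, where
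$$\mathrm{val}(q)=\mathbb E_z\min_{|\phi|\le1}\big[(\beta-\chi\phi)_++\phi P\big]=\mathbb E_z\min\{\chi P,\ \beta\chi P,\ 1+\beta-\chi P\}.$$
This formula gives the first two bounds below. Substituting $\phi_\circ$ gives the third.
$$\mathrm{val}\le\beta\,\mathbb E_z|P|,\qquad\mathrm{val}\le\beta-\mathbb E_z\,\mathrm{dist}(\chi P,[0,1]),\qquad\mathrm{val}\le2\beta\Pr[z>|q|].\tag{4}$$
Fix $q$ with $|q|\le R^{1/5}$ and $\mathrm{val}(q)>0$. Regard $P$ as a polynomial in $z$, of mean zero and degree at most $k$. We will bound $\mathbb E_z|P|$.

*$P$ is bounded and nearly has the sign of $\chi$.* By (4) and $\beta=e^{1-L^2}$,
$$\int_{-L}^L\mathrm{dist}(\chi P,[0,1])\,dz\le7e^{-L^2/2}.\tag{5}$$
Let $W=\max_{[-L,L]}|P|$. Markov's inequality and $k\le L$ give $|P'|\le LW$ on $[-L,L]$. If $W>4$, then $|P|\ge2$ on a subinterval of length $1/(2L)$, which contradicts (5). So $W\le4$.

Suppose $\chi P<-R^{-3}$ at a point of $[-L/2,L/2]$. Moving away from $-q$, we get $\chi P\le-R^{-3}/2$ on an interval of length $R^{-3}/(8L)$. This contributes at least $L^{-7}/16$ to (5), again a contradiction. Hence
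$$\chi P\ge-R^{-3}\ \text{ on }[-L/2,L/2],\qquad\text{and by continuity}\quad|P(-q)|\le R^{-3}.\tag{6}$$

*Taylor expansion.* Applying Bernstein's inequality on three nested intervals gives $|P^{(j)}|\le CR^{-j}$ on $[-L/2,L/2]$ for $j=1,2,3$. Together with (6), this gives
$$P(z)=p_1(z+q)+p_2(z+q)^2+E(z),$$
where $|p_1|\le C/R$, $|p_2|\le C/R^2$, and $|E(z)|\le C(1+|z+q|^3)/R^3$ for $|z|\le L/2$. For $|z|>L/2$, Chebyshev's growth bound gives $|E(z)|\le Ce^{|z|}$. That range contributes at most $Ce^{-L^2/16}\le C/R^3$ to $\mathbb E_z|E|$. Therefore
$$\mathbb E_z|E|\le C(1+|q|)^3/R^3 .$$
In particular, $\mathbb E_z|P|\le C/R$ when $|q|\le16/R$.

*The range $16/R\le|q|\le R^{1/5}$.* Evaluate (6) at $z=-q\pm h$ with $1\le h\le L/4$. This gives
$$|p_2|\le|p_1|/h+Ch/R^3.\tag{7}$$
The condition $\mathbb E_zP=0$ gives
$$|p_1q|\le|p_2|(1+q^2)+C(1+|q|)^3/R^3 .$$
Insert (7) with $h=2(1+q^2)/|q|$, which lies in $[4,R/4]$. The term $|p_1q|/2$ moves to the left side, and we obtain
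$$|p_1|\le C\frac{(1+|q|)^4}{q^2R^3}.$$
By (7) with $h=1$, a bound of the same form holds for $|p_2|$. Hence $\mathbb E_z|P|\le C(1+|q|)^6/(q^2R^3)$.

*Integration.* Use the first bound of (4) for $|q|\le R^{1/5}$ and the third for larger $|q|$:
$$\mathbb E_q\mathrm{val}\le C\beta\theta\Big(\frac1{R^2}+\frac1{R^3}\int_{16/R}^{R^{1/5}}\frac{(1+q)^6}{q^2}\,dq+e^{-R^{2/5}/2}\Big)\le\frac{C\beta\theta}{R^2}.\qquad■$$

**Lemma 14** *Let $\phi$ be $k$-flat. Let $\mathcal V$ be a set of $n$ unit vectors whose pairwise inner products are at most $\alpha\le1/2$ in absolute value. Suppose an SQ algorithm with tolerance $\kappa\ge\sqrt{2\alpha^{k+1}}$ outputs, on each $\mathcal D_v$ with $v\in\mathcal V$, a vector within $\theta/4$ of $w_v$ with probability at least $2/3$. Then it makes at least $(2n/3-1)\alpha^{k+1}$ queries.*

**Proof** Let $\mathcal D_0$ have conditional label mean $\phi_0(q)=\mathbb E_z\phi(q,z)$, and put $\Delta_v(x)=\phi(q,v\cdot x')-\phi_0(q)$. We have $\mathbb E\Delta_v^2\le1$ and
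$$\mathbb E[\mathrm{He}_i(v\cdot x')\,\mathrm{He}_j(v'\cdot x')]=\mathbf 1\{i=j\}(v\cdot v')^j.$$
Flatness therefore gives $|\mathbb E\Delta_v\Delta_{v'}|\le\alpha^{k+1}$ for $v\ne v'$.

For a query $\Phi$, the difference of its means under $\mathcal D_v$ and $\mathcal D_0$ is $\mathbb E[\Phi_1\Delta_v]$, where $\Phi_1(x)=(\Phi(x,1)-\Phi(x,-1))/2\in[-1,1]$. Suppose this exceeds $\kappa$ in absolute value for $n'$ vectors $v$. Summing with the appropriate signs and applying Cauchy–Schwarz gives $(n'\kappa)^2\le n'+n'^2\alpha^{k+1}$. So $n'\le\alpha^{-(k+1)}$.

Let the oracle return the mean under $\mathcal D_0$ whenever that answer is legal. Fix the algorithm's random bits, and suppose it makes at most $Q$ queries. For all but $Q\alpha^{-(k+1)}$ vectors $v$, it sees the same transcript and gives the same output. The vectors $w_v$ are at least $\theta/\sqrt2$ apart, so that output is correct for at most one of them. Averaging over the random bits gives $2n/3\le Q\alpha^{-(k+1)}+1$. ■

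**Proof of Theorem 8** For the first claim, use $\phi_\circ$ with $\theta=\min\{1,c'\nu/\beta\}$ for a small constant $c'$. Then $\nu(w_v,\mathcal D_v)\le\nu$ and $\mathcal D_v=\mathcal D_{-v}$, while $\|w_v-w_{-v}\|\ge\theta$.

For the second, use Lemma 13 with $\theta=\min\{1,c'\ell\nu/(k^2\beta)\}$, so that again $\nu(w_v,\mathcal D_v)\le\nu$. By Hoeffding's inequality for random sign vectors, there is a set $\mathcal V$ of size $\exp(\Omega(\sqrt d))$ with $\alpha=d^{-1/4}$. Since $\alpha^{k+1}\ge\exp(-O(d^{1/4}\log d))$, Lemma 14 gives the claim. ■

**Proof of Proposition 9** Set $\phi=0$ for $|q|\le\sqrt{8\beta}$. For $q>\sqrt{8\beta}$, set
$$\phi(q,z)=\beta\chi+\frac{2\beta}{e^{q^2/2}-1}\,\mathbf 1\{-q\le z\le0\},\qquad\phi(-q,-z)=-\phi(q,z).$$
The fraction is at most $4\beta/q^2\le1/2$, so $\chi\phi\in[\beta,1]$ almost everywhere on $|q|>\sqrt{8\beta}$. The cost is therefore at most $C\theta\beta^{3/2}$.

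With $\varphi$ the standard normal density, $\mathbb E_z[z\chi]=2\varphi(q)$ and $\mathbb E_z[z\mathbf 1\{-q\le z\le0\}]=\varphi(q)-\varphi(0)$. Hence $\phi$ is $1$-flat. Take $\theta=\min\{1,c'\nu/\beta^{3/2}\}$.

Choose a prime $\pi\in[d/(2t),d/t]$, so that $\pi\ge t$. Index $(t-1)\pi\le d-1$ of the coordinates by $\{1,\dots,t-1\}\times\mathbb F_\pi$. For each polynomial over $\mathbb F_\pi$ of degree less than $j$, let $v$ be the normalized indicator of its graph on $\{1,\dots,t-1\}$. This gives $n=\pi^j\ge3$ vectors with pairwise inner products at most $\alpha=j/(t-1)\le1/2$, and each $w_v$ is $t$-sparse. Lemma 14 with $k=1$ gives at least $n\alpha^2/3\ge(d/2t)^j/(3t^2)$ queries. ■
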